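# A Converse for the Asymmetry Coefficient and the Number of Hidden Mediators Under Noise-Free Generative Exposure Mappings

Claude

*Autonomous unpublished manuscript*

*Abstract:* In a generative exposure mapping $Y=g(X)$, functional orthogonality between $g$ and the density of $X$ forces the asymmetry coefficient $C_{X\to Y}=H(X)-H(Y)$ to be positive. We ask what a positive coefficient implies in return. We consider smooth invertible mappings of $[0,1]^d$ with nonconstant Jacobian, smooth positive exposure densities, and no noise. In this setting, $C_{X\to Y}>0$ if and only if $g$ factors into a chain of mappings, each orthogonal to the density of its own input. Consequently, a decision rule that is correct under orthogonality and never reports a causal cycle cannot contradict the sign of the coefficient. We also determine which twice continuously differentiable transformations of the Jacobian, with nonzero slope at one, can replace the logarithm in the orthogonality condition without creating cycles. All of them lead to Shannon's entropy. For the logarithm, we find the exact threshold for the existence of a chain with $k$ links. The shortest chain has $2\theta^2/C_{X\to Y}$ links, where $\cos\theta=\int|\det\nabla g|^{1/2}$, up to an explicit additive error that depends only on $g$. For scalar data, this gives a lower confidence bound on the number of hidden mediators.

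## 1. Introduction

An exposure often acts on an outcome through intermediate variables that are not recorded. Assumptions about independent mechanisms concern the individual steps of such a pathway, whereas the data show only its two ends. It is therefore important to know what remains of such an assumption once the intermediate variables are hidden.

We study this problem for the generative exposure mappings (GEMs) of Purkayastha and Song (2023). A generative function (GF) $g$ produces an outcome $Y=g(X)$, and direction is assessed by the asymmetry coefficient $C_{X\to Y}=H(X)-H(Y)$. The identifying assumption, functional orthogonality, says that $\log|\nabla g|$ is uncorrelated with the density of $X$. Those authors check this assumption first, and treat a pair as inconclusive when it fails in both directions. They also suggest that the coefficient keeps some directional meaning when the assumption fails. This leads to our question. *If a GEM is not orthogonal, can it be explained by orthogonal steps through hidden mediators, and how many mediators are needed?*

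The orthogonality condition comes from Information Geometric Causal Inference (IGCI). Daniušis et al. (2010) and Janzing et al. (2012) showed that it is a Pythagorean relation for relative entropy, and hence that entropy decreases from cause to effect. Janzing et al. (2015) gave further justifications of the entropy rule, based on typicality and on counting functions. These results do not show that entropy decrease is the only restriction that orthogonality places on the ends of a pathway. Nor do they exclude other valid rules. Hidden intermediate variables have been studied for additive noise models by Cai et al. (2019), but we know of no converse to the IGCI inequality.

We prove such a converse for smooth, invertible, noise-free GEMs on the unit cube with positive densities. When the Jacobian is nonconstant, an orthogonal chain exists exactly when $C_{X\to Y}>0$ (Theorem 1). The coefficient thus characterizes which outcomes can be reached from an exposure, in the spirit of the axiomatic second law of Lieb and Yngvason (1999). We then find the threshold that the coefficient must reach for $k$ links to suffice (Theorem 2), and we bound the length of the shortest chain explicitly from both sides (Theorem 3).

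The threshold involves the chained Kullback–Leibler divergence of Pavlichin and Weissman (2016). They described its optimal paths on finite alphabets and their connection with Fisher geodesics. The corresponding asymptotic law, that the least dissipation in $k$ steps is a squared length divided by $2k$, is classical in thermodynamics (Salamon and Berry, 1983; Nulton et al., 1985). Those paths are unconstrained, while ours must satisfy an orthogonality equation at every step. Our main technical finding is that only the first of these equations affects the threshold.

Section 2 fixes notation. Section 3 gives the converse and its consequence for decision rules. Section 4 counts the mediators and treats a class of non-invertible GFs. Sections 5 and 6 give a confidence bound and an illustration, and Section 7 concludes. The longer proofs are in the Supplementary Materials at the end of the paper.

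## 2. Preliminaries

### 2.1 The generative exposure mapping setup

All variables take values in $\Omega=[0,1]^d$, $d\ge1$. For $d=1$ this is the usual range normalization. Integrals are over $\Omega$ with respect to Lebesgue measure, and "smooth" means $C^\infty$ up to the boundary. Let $\mathcal P$ be the set of smooth, strictly positive probability densities on $\Omega$.

A *GF* is a smooth diffeomorphism $g$ of $\Omega$ onto itself. Its Jacobian $J_g=|\det\nabla g|$ belongs to $\mathcal P$. We call $g$ *trivial* if $J_g\equiv1$. By Jensen's inequality a nontrivial GF has $\int\log J_g<0$, so it has contracting dynamics in the terminology of Purkayastha and Song (2023).

A *GEM* is a pair $(f,g)$, where $X$ has density $f\in\mathcal P$ and $Y=g(X)$. Throughout, we write
$$p=J_g,\qquad C=C_{X\to Y}.$$

### 2.2 Basic information theoretic concepts

Write $H(w)=-\int w\log w$ and $D(w\|q)=\int w\log(w/q)$, with $0\log0=0$. A change of variables gives
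$$C=-\int f\log p=D(f\|p)-D(f\|1). \tag{2.1}$$

For a bounded density $w$, the *chained divergence* is
$$D_k(w\|p)=\inf_{q_1,\dots,q_{k-1}\in\mathcal P}\big\{D(w\|q_1)+D(q_1\|q_2)+\dots+D(q_{k-1}\|p)\big\},$$
with $D_1=D$. This is a convex minimization problem, because $D$ is jointly convex.

The *Bhattacharyya angle* between densities $q$ and $q'$ is $\arccos\int\sqrt{qq'}$. It is the spherical distance between $\sqrt q$ and $\sqrt{q'}$ in $L^2$, so it satisfies the triangle inequality.

## 3. Asymmetry in chains of GEMs

One might suspect that Shannon's entropy appears only because a logarithm was put into the orthogonality condition. We therefore allow a general transformation of the Jacobian. Let $\phi:(0,\infty)\to\mathbb R$ be twice continuously differentiable with $\phi'(1)\neq0$. An affine change of $\phi$ does not affect the next definition, so we normalize $\phi(1)=0$ and $\phi'(1)=1$.

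**Definition 1.** A GEM $(f,g)$ is *$\phi$-orthogonal* if
$$\int f\,\phi(J_g)=\int\phi(J_g).$$
When $\phi=\log$, we simply call it *orthogonal*.

The case $\phi=\log$ is Assumption 1 of Purkayastha and Song (2023). The choice $\phi(t)=t-1$ uses the slope itself, as does the related postulate of Blöbaum et al. (2019).

**Definition 2.** A *$\phi$-chain with $k$ links* for $(f,g)$ is a factorization $g=g_k\circ\dots\circ g_1$ into GFs such that every step of
$$X=M_0\to M_1\to\dots\to M_k=Y,\qquad M_i=g_i(M_{i-1}),$$
is a $\phi$-orthogonal GEM. The variables $M_1,\dots,M_{k-1}$ are its *mediators*. A *$\phi$-cycle* is a $\phi$-chain for the identity map that has at least one nontrivial link.

**Theorem 1.** *Let $(f,g)$ be a GEM with $g$ nontrivial.*

*(a) If $C>0$, then $(f,g)$ has a $\phi$-chain for every $\phi$. Moreover, there is $R=R(f,g)<\infty$ such that, for every $\eta>0$, the chain can be chosen with $\|\log J_{g_i}\|_\infty\le\eta$ for all $i$ and with all mediator densities between $1/R$ and $R$.*

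*(b) Suppose that*
$$\log t\le\phi(t)\le t-1\qquad\text{for all }t>0. \tag{3.1}$$
*Then $(f,g)$ has a $\phi$-chain if and only if $C>0$, and no $\phi$-cycle exists.*

*(c) If (3.1) fails, then a $\phi$-cycle exists for some exposure density in $\mathcal P$.*

The proof is in Section II of the supplement.

**Remark 1.** Every postulate of the form in Definition 1 either lets a variable cause itself or generates exactly the ordering by Shannon's entropy. For example, the requirement that $J_g^\alpha$ be uncorrelated with $f$, for a fixed $\alpha\ne0$, is free of cycles if and only if $0<\alpha\le1$.

A *decision rule* is a set of GEMs, namely those for which it declares $X\to Y$. Call it *valid* if it contains every orthogonal GEM with a nontrivial GF. Call it *acyclic* if it never declares all the steps of a sequence $Z_0\to Z_1\to\dots\to Z_m$, $m\ge1$, whose GFs compose to the identity. The rule $C>0$ has both properties. A general rule may use the whole pair $(f,g)$, and no regularity is required of it.

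**Corollary 1.** *(a) A valid acyclic rule never declares $X\to Y$ when $C_{X\to Y}<0$. If it declares a direction for every pair with $C_{X\to Y}\neq0$, then it coincides with the sign rule on those pairs.*

*(b) Suppose that $S:\mathcal P\to\mathbb R$ satisfies $S(f_X)>S(f_Y)$ for every orthogonal GEM with a nontrivial GF. Then $S(f)>S(f^*)$ whenever $H(f)>H(f^*)$.*

*Proof.* By Lemma 1 of the supplement, the chain in Theorem 1(a) can be taken to have no trivial links.

If $C_{X\to Y}<0$, such a chain leads from $Y$ to $X$, and a valid rule declares each of its links. Declaring $X\to Y$ would then close a cycle. This proves (a).

For (b), Section I of the supplement shows that some GF carries $f$ to $f^*$. Its coefficient is positive, and $S$ decreases along each link of the resulting chain. ∎

**Remark 2.** Any marginal score that reverses even one strict comparison made by Shannon's entropy therefore fails on some orthogonal GEM.

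## 4. The number of hidden mediators

From now on $\phi=\log$. Let $K=K(f,g)$ be the least number of links in an orthogonal chain, with $K=\infty$ if there is none. The least number of mediators is $K-1$.

### 4.1 The exact threshold

If $f\equiv1$, then $K=1$. Otherwise, let $W(f)$ be the segment of probability densities on the line through $f$ and the uniform density:
$$W(f)=\{w=1+\lambda(1-f):\ \lambda\in\mathbb R,\ w\ge0\}.$$
Define
$$T_k=\sup_{w\in W(f)}\big\{H(w)+D_k(w\|p)\big\}.$$

**Theorem 2.** *Let $f\not\equiv1$, let $g$ be nontrivial, and let $k\ge2$. An orthogonal chain with $k$ links exists if $C>T_k$, and none exists if $C<T_k$. For $k\ge3$, none exists if $C=T_k$. Moreover,*
$$D_k(1\|p)\le T_k\le D_{k-1}(1\|p). \tag{4.1}$$

The proof is in Section III of the supplement. The theorem makes no claim about the boundary case $k=2$, $C=T_2$.

**Remark 3.** The outer terms of (4.1) do not involve $f$. The exposure law therefore affects $K$ almost entirely through the single number $C$: if $D_k(1\|p)<C<D_{k-1}(1\|p)$, then $K$ is $k$ or $k+1$.

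**Remark 4.** The orthogonality deviation score of Purkayastha and Song (2023) is $\Delta=\int(f-1)\log p$, and $C=D(1\|p)-\Delta$. If $\Delta<0$, then $C>T_2$ by (4.1). A negative score, however large in magnitude, is thus explained by one mediator. A positive score can be explained by mediators if and only if $\Delta<D(1\|p)$.

### 4.2 An explicit formula

Put
$$\theta=\arccos\int\sqrt p,\qquad B_+=\log\max p,\qquad B_-=-\log\min p.$$

**Theorem 3.** *For every GEM with $C>0$,*
$$\frac{2\theta^2}{C}-B_+\ \le\ K\ <\ \frac{2\theta^2}{C}+\frac{B_-}{2}+2. \tag{4.2}$$

The proof is in Section IV of the supplement.

**Remark 5.** The error terms involve only the extreme values of the Jacobian. For a nontrivial $g$, the function $\log p$ takes both signs, so (2.1) can be made positive and arbitrarily small by the choice of $f$. Every nontrivial GF therefore requires arbitrarily many mediators for suitable exposures, and $KC\to2\theta^2$ as $C\downarrow0$.

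### 4.3 Generative functions with folds

Purkayastha and Song (2023) also allow non-invertible GFs. For one natural class, our results hold after a correction to the coefficient.

Let $d=1$. Call a continuous map of $[0,1]$ an *$m$-fold map* if $[0,1]$ splits into $m\ge1$ intervals, each carried onto $[0,1]$ by a smooth diffeomorphism. In this subsection only, links may be maps of this kind, with any numbers of branches.

**Corollary 2.** *Let $f\in\mathcal P$. Let $g$ be an $m$-fold map with $|g'|=mp$ away from its turning points, where $p\in\mathcal P$ and $p\not\equiv1$. An orthogonal chain exists if and only if*
$$\widetilde C:=\log m-E\log|g'(X)|>0.$$
*Theorems 2 and 3 hold with this $p$ and with $\widetilde C$ in place of $C$.*

The proof is in Section V of the supplement.

**Remark 6.** Let $V$ be the index of the branch containing $X$. The information loss formula of Geiger et al. (2011) states that $H(V\mid Y)=C+E\log|g'(X)|$. Hence
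$$\widetilde C=C+\log m-H(V\mid Y)\ge C.$$
With folds, a positive asymmetry coefficient is still sufficient for a chain, but orthogonality no longer forces it to be positive. For example, the tent map is orthogonal to $f(x)=x+\frac12$ and produces a uniform outcome, so that $C<0$.

## 5. Estimation and inference

Let $d=1$, let $g$ be an increasing nontrivial GF, and suppose that $n$ independent pairs $(X_j,g(X_j))$ are observed. Add the points $(0,0)$ and $(1,1)$ and sort. Let $\Delta x_j$ and $\Delta y_j$, $1\le j\le n+1$, be the successive increments, and put
$$\hat\theta=\arccos\sum_j\sqrt{\Delta x_j\,\Delta y_j},\qquad \hat B=\max_j\log\frac{\Delta y_j}{\Delta x_j}.$$
Given an upper confidence limit $\hat U$ for $C$, set $\hat K=2\hat\theta^2/\hat U-\hat B$ if $\hat U>0$, and $\hat K=\infty$ otherwise.

**Corollary 3.** *For every $n$, $\;P(K\ge\hat K)\ge P(C\le\hat U)$.*

The proof is in Section V of the supplement. No allowance is needed for the sampling error in $\hat\theta$ or $\hat B$.

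A simple choice of $\hat U$ uses the slope estimator of Daniušis et al. (2010). Let $\hat C$ and $\hat\sigma^2$ be the sample mean and variance of $-\log(\Delta y_j/\Delta x_j)$, $1\le j\le n$. Let $L$ be a Lipschitz constant of $\log p$. By the mean value theorem, the $j$th term is within $L\Delta x_j$ of $-\log p(X_{(j)})$, and these errors sum to at most $L$. Hence $\sqrt n(\hat C-C)/\hat\sigma$ is asymptotically standard normal, and $\hat U=\hat C+z_{1-\alpha}\hat\sigma/\sqrt n$ has asymptotic level $1-\alpha$.

## 6. Illustration

Consider the exponential response $g(x)=(e^{4x}-1)/(e^4-1)$ and any exposure density in $\mathcal P$ with mean $\mu$. Let $c_0=\log\{(e^4-1)/4\}\approx2.59522$. Direct integration gives
$$C=c_0-4\mu,\qquad \Delta=4\mu-2,\qquad \cos^2\theta=\tanh1,\qquad B_-=c_0,\qquad B_+=4-c_0.$$
In particular, $2\theta^2\approx0.52041$. Table 1 follows from Theorem 1, Remark 4 and Theorem 3.

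*Table 1. Length of the shortest orthogonal chain.*

| Mean exposure $\mu$ | $C$ | $K$ |
|---|---|---|
| below $0.5$ | above $0.5952$ | $2$ |
| $0.5$ | $0.5952$ | $1$ |
| $0.62$ | $0.1152$ | between $4$ and $7$ |
| $0.64$ | $0.0352$ | between $14$ and $18$ |
| $0.648$ | $0.0032$ | between $161$ and $164$ |
| at least $c_0/4\approx0.6488$ | at most $0$ | $\infty$ |

At the population level, a check of forward orthogonality accepts only the second row, while the sign rule accepts the first five. The chain length distinguishes among these five. The first row needs one hidden variable, and the fifth needs at least 160.

## 7. Concluding remarks

For the invertible GEMs considered here, positivity of the asymmetry coefficient is all that remains of functional orthogonality when mediators are hidden. The size of the coefficient, relative to $\theta^2$, determines how long an orthogonal explanation must be.

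The results have three limitations. First, a chain shows that a causal explanation is compatible with the data. It does not show that the mediators exist, and it does not exclude confounding. Indeed, $X$ and $Y$ can always be written as GFs of one uniform variable, and both of those GEMs are orthogonal.

Second, the short chains built for Theorem 2 may have sharply peaked mediator densities. If prescribed bounds are imposed on these densities, the lower bound in (4.2) remains valid, but we have not proved the upper bound. Theorem 1(a) controls the densities without controlling the length.

Third, we have not treated noise-perturbed links, vanishing Jacobians, or normalization by variance in place of range.

## Supplementary Materials

### I. Reduction to paths of densities

Every $q\in\mathcal P$ is the Jacobian of a GF. One choice is the triangular map of Rosenblatt (1952), whose $j$th coordinate is the conditional distribution function under $q$ of $x_j$ given $x_1,\dots,x_{j-1}$. A GF with Jacobian $q$ carries $q$ to the uniform density. Composing one such map with the inverse of another shows that any two densities in $\mathcal P$ are related by a GF.

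Fix $f\in\mathcal P$ and define
$$e_\phi(q,q')=\int(q-f)\,\phi(q'/q).$$

**Lemma 1.** *The GEM $(f,g)$ has a $\phi$-chain with $k$ links if and only if there are $q_0=1,q_1,\dots,q_k=p$ in $\mathcal P$ with $e_\phi(q_{i-1},q_i)=0$ for all $i$. In this correspondence, $J_{g_i}$ has the same range as $q_i/q_{i-1}$, and the density of $M_i$ has the same range as $f/q_i$. If $g$ is nontrivial, trivial links can be removed.*

*Proof.* Given a factorization, let $G_i=g_i\circ\dots\circ g_1$ and $q_i=J_{G_i}$. Then $J_{g_i}\circ G_{i-1}=q_i/q_{i-1}$, and $M_i$ has density $(f/q_i)\circ G_i^{-1}$. The map $G_{i-1}$ carries $f$ to the law of $M_{i-1}$ and carries $q_{i-1}$ to the uniform law. So link $i$ is $\phi$-orthogonal exactly when $e_\phi(q_{i-1},q_i)=0$.

Conversely, given the $q_i$, let $G_0$ be the identity and $G_k=g$. For $0<i<k$, let $G_i$ be a GF with Jacobian $q_i$. Put $g_i=G_i\circ G_{i-1}^{-1}$. Deleting consecutive repetitions among the $q_i$ beforehand removes the trivial links. ∎

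**Lemma 2.** *Let $F_n$ be continuous maps from a closed ball in $\mathbb R^m$, centered at $x_*$, into $\mathbb R^m$. Suppose that they converge uniformly to $x\mapsto A(x-x_*)$, where $A$ is invertible. Then $F_n$ has a zero in the ball for all large $n$.*

*Proof.* For large $n$, the map $x\mapsto x-A^{-1}F_n(x)$ sends the ball into itself. Apply Brouwer's fixed point theorem. ∎

### II. Proof of Theorem 1

**Part (a).** We join $1$ to $p$ by a curve along which $D(f\|\cdot)$ increases. We then replace each short piece of the curve by two $\phi$-orthogonal links.

*Step 1: the curve.* Suppose first that $f\not\equiv1$. By (2.1), $0<D(f\|1)<D(f\|p)$. Hence $v_0=\log(1/f)$ and $v_1=\log(p/f)$ are nonconstant. Choose a smooth $v_*$ outside the span of $1,v_0,v_1$. Then
$$v_t=(1-t)v_0+tv_1+t(1-t)v_*$$
is nonconstant for every $t\in[0,1]$.

For the density $q$ proportional to $fe^{\tau v_t}$,
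$$D(f\|q)=\log\int fe^{\tau v_t}-\tau\int fv_t.$$
As a function of $\tau$, this vanishes with its derivative at $0$ and has a positive second derivative. So there is a unique $\tau(t)>0$ at which it equals $D(f\|1)+tC$. The implicit function theorem shows that $\tau(t)$ is smooth, and uniqueness gives $\tau(0)=\tau(1)=1$. The corresponding densities $\pi_t\in\mathcal P$ form a smooth curve from $1$ to $p$ with
$$\pi_t\ne f,\qquad \frac{d}{dt}D(f\|\pi_t)>0. \tag{S.1}$$

If $f\equiv1$, take $\pi_t=1+t(p-1)$. Then $D(f\|\pi_t)$ is strictly convex in $t$ with zero derivative at $0$, so (S.1) holds on $[\delta,1]$ for every $\delta>0$. The link from $1$ to $\pi_\delta$ is automatically $\phi$-orthogonal. Choose $\delta$ with $\|\log\pi_\delta\|_\infty\le\eta$ and work on $[\delta,1]$ below.

*Step 2: short pieces.* We claim that whenever $t'-t>0$ is small enough, uniformly in $t$, there is $q\in\mathcal P$ with
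$$e_\phi(\pi_t,q)=e_\phi(q,\pi_{t'})=0,\qquad \|\log(q/\pi_t)\|_\infty\le\eta,\qquad\|\log(\pi_{t'}/q)\|_\infty\le\eta.$$
By compactness, it suffices to prove this eventually along any sequence of pairs $t<t'$ converging to a common limit $t_*$. Write $\pi=\pi_{t_*}$, $\kappa=\phi''(1)$ and $\varepsilon=\sqrt{t'-t}$.

The function $\omega=f+\kappa(f-\pi)$ has integral one, so it is positive on an open set. Choose a smooth $z$ supported in that set with
$$\int\pi z=\int fz=0,\qquad\int\omega z^2=1.$$
Define
$$b_t=\frac{f/\pi_t-1}{\int(f-\pi_t)^2/\pi_t},\qquad z_t=z+(b_t-1)\int\pi_tz.$$
Then $\int\pi_tb_t=\int\pi_tz_t=\int fz_t=0$ and $\int fb_t=1$. Also $z_t\to z$ uniformly.

For $(s,y)$ in a compact subset of $(0,\infty)\times\mathbb R$, put
$$q=\pi_t(1+\xi),\qquad \xi=\varepsilon\sqrt s\,z_t+\varepsilon^2y\,b_t.$$
For small $\varepsilon$ we have $q\in\mathcal P$, and both logarithmic bounds hold.

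If two densities satisfy $q''/q'=1+\zeta$ with $\|\zeta\|_\infty=O(\varepsilon)$, then $\int q'\zeta=0$, and Taylor's formula gives
$$e_\phi(q',q'')=-\int f\zeta+\frac\kappa2\int(q'-f)\zeta^2+o(\varepsilon^2).$$
For the first link, $\zeta=\xi$. For the second link, let $u=\partial_t\log\pi_t|_{t=t_*}$ and $c=-\int fu$. By (S.1), $c>0$. In the supremum norm,
$$\zeta=\pi_{t'}/q-1=-\xi+\varepsilon^2(sz^2+u)+o(\varepsilon^2).$$
Therefore, uniformly in $(s,y)$,
$$\varepsilon^{-2}e_\phi(\pi_t,q)\to-y+\frac{\kappa s}2\int(\pi-f)z^2,$$
$$\varepsilon^{-2}e_\phi(q,\pi_{t'})\to y+c-s\int fz^2+\frac{\kappa s}2\int(\pi-f)z^2.$$
The two limits add up to $c-s\int\omega z^2=c-s$. They thus form an invertible affine map of $(s,y)$ whose zero has $s=c>0$. Lemma 2 proves the claim.

*Step 3: conclusion.* Apply the claim on a fine partition of the parameter interval and use Lemma 1. We may assume that $\eta\le1$. Then $R=\exp\{1+\max_{0\le t\le1}\|\log(f/\pi_t)\|_\infty\}$ bounds the mediator densities as required.

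**Part (b).** Put $\Phi_1(t)=\phi(t)-\log t$ and $\Phi_2(t)=t-1-\phi(t)$. For a single $\phi$-orthogonal GEM, (2.1) and $\int p=1$ give
$$C=\int f\,\Phi_1(p)+\int\Phi_2(p). \tag{S.2}$$
Under (3.1), both $\Phi_1$ and $\Phi_2$ are nonnegative, and their sum is positive for $t\neq1$. So every link has a nonnegative coefficient, and every nontrivial link has a positive one. Coefficients add along a chain. This proves necessity and excludes cycles. Part (a) gives sufficiency.

**Part (c).** Suppose that $\Phi_1(t_0)<0$ or $\Phi_2(t_0)<0$. Choose $a>0$ with $a\Phi_1(t_0)+\Phi_2(t_0)<0$, and a nonconstant $f\in\mathcal P$ that equals $a$ on some ball.

Let $0\le\chi_\delta\le1$ be smooth and supported in that ball. We take it equal to one on a set of volume $\delta$, and equal to zero outside a set of volume $\delta+\delta^2$. With $b=(f-1)/\int(f-1)^2$, put
$$p_\delta=1+(t_0-1)\Big(\chi_\delta-\int\chi_\delta\Big)+\delta yb.$$
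For bounded $y$ and small $\delta$, this lies in $\mathcal P$. Splitting the integral according to the value of $\chi_\delta$ shows that, uniformly for bounded $y$,
$$\delta^{-1}\int(f-1)\phi(p_\delta)\to(a-1)\phi(t_0)+y\qquad(\delta\to0).$$
By Lemma 2, a bounded choice $y=y_\delta$ makes the integral zero. A GF $g$ with Jacobian $p_\delta$ is then $\phi$-orthogonal to $f$.

Both $\Phi_1(t)$ and $\Phi_2(t)$ are $O((t-1)^2)$ near $t=1$. So (S.2) gives $C/\delta\to a\Phi_1(t_0)+\Phi_2(t_0)<0$. For small $\delta$ we thus have $C_{Y\to X}>0$, and part (a) supplies a $\phi$-chain for $g^{-1}$ from $Y$ to $X$. Together with the link $g$, it forms a cycle. ∎

### III. Proof of Theorem 2

Let $\mathcal B$ be the set of probability densities with bounded logarithm. A *path* is a sequence $\mathbf q=(q_0,\dots,q_k)$ in $\mathcal B$, and its *cost* is $\sum_iD(q_{i-1}\|q_i)$. Write
$$r_i=\log\frac{q_i}{q_{i-1}},\qquad e_i=\int(q_{i-1}-f)r_i=-D(q_{i-1}\|q_i)-\int fr_i. \tag{S.3}$$

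Each member of $\mathcal B$ is an almost everywhere limit of members of $\mathcal P$ with uniformly bounded logarithms: mollify the logarithm and normalize. The integrals in (S.3) converge under this approximation. In particular, the infimum defining $D_k$ may be taken over $\mathcal B$.

The first-order condition (S.4) below describes the optimal paths studied by Pavlichin and Weissman (2016). We need its consequence (S.5).

**Lemma 3.** *(a) If two endpoints in $\mathcal B$ are constant on the cells of a finite partition, then some $k$-step path of least cost between them is constant on the same cells.*

*(b) Every $k$-step path of least cost satisfies, for $1\le i<k$ and some constants $c_i$,*
$$r_{i+1}=c_i-\exp(-r_i)\quad\text{a.e.}, \tag{S.4}$$
$$e_{i+1}-e_i\ge D(q_{i-1}\|q_i). \tag{S.5}$$

*Proof.* (a) Averaging over cells does not increase any divergence, so the problem is finite-dimensional. The cost is lower semicontinuous on a product of closed simplices and attains a finite minimum. Since $q_0>0$, finiteness forces $q_1>0$, then $q_2>0$, and so on.

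(b) Perturbing $q_i$ by bounded functions of integral zero shows that $q_{i-1}/q_i+\log(q_{i+1}/q_i)$ is constant. This is (S.4). It follows that
$$e_{i+1}=-\int(q_i-f)\exp(-r_i)=\int f\exp(-r_i)-1.$$
Subtracting (S.3) gives
$$e_{i+1}-e_i=D(q_{i-1}\|q_i)+\int f\{\exp(-r_i)-1+r_i\},$$
and the last integrand is nonnegative. ∎

For a path from $q_0=1$ to $q_k=p$, define the tail sums $a_i=\sum_{j>i}e_j$, with $a_k=0$. By (S.3),
$$a_0=C-\sum_{i=1}^kD(q_{i-1}\|q_i). \tag{S.6}$$
For $w=1+\lambda(1-f)\in W(f)$, put
$$L_w(\mathbf q)=-\int w\log q_1+\sum_{i=2}^kD(q_{i-1}\|q_i).$$
This is affine in $w$ and convex in $\mathbf q$, and
$$T_k=\sup_{w\in W(f)}\inf_{\mathbf q}L_w(\mathbf q).$$
The supremum is attained, since the infimum is upper semicontinuous in $w$ and $W(f)$ is a compact segment. Taking $w=1$ gives the lower bound in (4.1), and taking $q_1=1$ gives the upper bound.

Since $-\int w\log q_1=D(1\|q_1)-\lambda e_1$, we also have
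$$C-L_w(\mathbf q)=\Sigma_w(\mathbf q):=a_0+\lambda(a_0-a_1). \tag{S.7}$$
Note that $\Sigma_1=a_0$ and $\Sigma_f=a_1$.

**Necessity.** Suppose that a path in $\mathcal B$ from $1$ to $p$ has all $e_i=0$. By (S.7), $L_w(\mathbf q)=C$ for every $w$, so $T_k\le C$.

Suppose further that $C=T_k$ and $k\ge3$. Then $\mathbf q$ minimizes $L_w$ for a maximizing $w$. In particular, $(q_1,\dots,q_k)$ has least cost between its endpoints. By (S.5), $q_1=\dots=q_{k-1}$. By (S.4), $r_k$ is then constant, so all these densities equal $p$.

Stationarity of $L_w$ in $q_1$ says that $w/q_1+r_2$ is constant. Hence $w=q_1=p$, and
$$\int(p-1)\log p=\lambda\int(1-f)\log q_1=\lambda e_1=0.$$
This forces $p\equiv1$, a contradiction.

**Sufficiency.** Assume that $C>T_k$. The endpoints of $W(f)$ are
$$w_+=\frac{\max f-f}{\max f-1},\qquad w_-=\frac{f-\min f}{1-\min f},$$
and
$$\Sigma_{w_+}=\frac{a_0\max f-a_1}{\max f-1},\qquad \Sigma_{w_-}=\frac{a_1-a_0\min f}{1-\min f}. \tag{S.8}$$

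*Step 1: one path that works for every $w$.* Consider the points $(y_+,y_-)\in\mathbb R^2$ such that $y_+>L_{w_+}(\mathbf q)$ and $y_->L_{w_-}(\mathbf q)$ for some path in $\mathcal P$ from $1$ to $p$. They form a nonempty open convex set, closed under increasing either coordinate.

If this set missed $(C,C)$, a separating line would give $\nu\in[0,1]$ with $\nu L_{w_+}+(1-\nu)L_{w_-}\ge C$ on all paths. That would imply $T_k\ge C$. Hence there are a path in $\mathcal P$ and $\gamma>0$ such that
$$\Sigma_w>\gamma\quad\text{for all }w\in W(f). \tag{S.9}$$

*Step 2: positive tail sums.* Replace each $q_i$, including $p$, by its cell averages $\bar q_i$ on a grid. For a fine enough grid, (S.9) persists and $\|\log(p/\bar p)\|_\infty<\gamma/(2k)$.

Now replace the part from $\bar q_1$ to $\bar p$ by a $(k-1)$-step path of least cost. Identity (S.7) holds for paths ending at $\bar p$, with $-\int f\log\bar p$ in place of $C$. So this replacement does not decrease any $\Sigma_w$. In particular, $a_0>\gamma$ and $a_1>\gamma$. By (S.5), $e_2\le\dots\le e_k$, and therefore
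$$a_i\ge\frac{k-i}{k-1}\,a_1>\frac\gamma k\qquad(1\le i<k).$$

Next restore the endpoint $p$. This adds the same number $\int(q_{k-1}-f)\log(p/\bar p)$ to each of $a_0,\dots,a_{k-1}$ and to every $\Sigma_w$. The number is less than $\gamma/k$ in absolute value, so all these quantities stay positive.

Finally, approximate the intermediate densities by members of $\mathcal P$. In view of (S.8), we obtain a path in $\mathcal P$ from $1$ to $p$ with
$$a_i>0\quad(0\le i<k),\qquad \min f<\frac{a_1}{a_0}<\max f. \tag{S.10}$$

*Step 3: exact orthogonality.* We now modify the path on two very small sets. By (S.10), there are interior points $x_-$ and $x_+$ with $f(x_-)<a_1/a_0<f(x_+)$. For large $n$, let $\psi_\pm$ be smooth nonnegative functions of integral one, supported within distance $1/n$ of $x_\pm$.

For parameters $(s,t_1,\dots,t_{k-1})$ in a compact subset of $(0,\infty)^k$, put
$$u_0=u_k=0,\qquad u_1=s\psi_-+t_1\psi_+,\qquad u_i=t_i\psi_+\quad(2\le i<k),$$
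and
$$\tilde q_i=\frac{q_i\exp(-u_i)}{\int q_i\exp(-u_i)}\in\mathcal P.$$
This is again a path from $1$ to $p$. Constants integrate to zero against $\tilde q_{i-1}-f$, so its orthogonality defects are
$$\tilde e_i=\int(\tilde q_{i-1}-f)(r_i+u_{i-1}-u_i).$$

Let $n\to\infty$. All the following limits are uniform in the parameters. The normalizing constants tend to one and $\tilde q_i\to q_i$ in $L^1$. Hence $\int(\tilde q_{i-1}-f)r_i\to e_i$.

For $i\ge2$, the function $|u_{i-1}-u_i|$ is at most a constant multiple of $u_{i-1}$. Also, $u_{i-1}\exp(-u_{i-1})$ is bounded by one and is supported on a set whose volume tends to zero. Hence
$$\int\tilde q_{i-1}(u_{i-1}-u_i)\to0\qquad(i\ge2).$$
For $i=1$, the same integral equals $-(s+t_1)$.

Define
$$\ell_0=s+t_1,\qquad \ell_1=sf(x_-)+t_1f(x_+),\qquad \ell_i=t_if(x_+)\quad(2\le i<k),\qquad \ell_k=0.$$
Since $\int fu_i\to\ell_i$ for $i\ge1$, and $e_i=a_{i-1}-a_i$, we conclude that
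$$\tilde e_i\to e_i+\ell_i-\ell_{i-1}=(\ell_i-a_i)-(\ell_{i-1}-a_{i-1})\qquad(1\le i\le k).$$

This limit is an affine map of $\mathbb R^k$ into itself. It vanishes exactly when $\ell_i=a_i$ for all $i$, that is, at the single point
$$s=\frac{f(x_+)a_0-a_1}{f(x_+)-f(x_-)},\qquad t_1=\frac{a_1-f(x_-)a_0}{f(x_+)-f(x_-)},\qquad t_i=\frac{a_i}{f(x_+)}\quad(2\le i<k).$$
Its linear part is therefore invertible. All coordinates of this point are positive, by (S.10) and the choice of $x_\pm$. Lemma 2 gives a finite $n$ and parameters for which every $\tilde e_i$ is zero. Lemma 1 then gives the chain. ∎

### IV. Proof of Theorem 3

**Lemma 4.** *For $p\in\mathcal P$ with $p\not\equiv1$, and every $k\ge1$,*
$$\frac{2\theta^2}{k+B_+}\le D_k(1\|p)\le\frac{\theta^2(2k+B_-)}{k^2}.$$
*The lower bound also holds for positive densities that are constant on the cells of a finite partition.*

*Proof.* Let $q,q'\in\mathcal B$ have Bhattacharyya angle $\vartheta$, and write $\sqrt{q'/q}=1+z$. Since $\int q(2z+z^2)=0$,
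$$D(q\|q')=\int q\big[z^2+2\{z-\log(1+z)\}\big],\qquad \int qz^2=2-2\cos\vartheta. \tag{S.11}$$

*Lower bound.* Let $\rho=\operatorname{ess\,sup}\log(q'/q)\ge0$ and $y=\exp(-\rho/2)$. We first show that
$$D(q\|q')\ge\frac{2\vartheta^2}{1+\rho}. \tag{S.12}$$
If $\rho\ge1$, this follows from Jensen's inequality, which gives $D(q\|q')\ge-2\log\cos\vartheta\ge\vartheta^2$.

Suppose that $\rho\le1$. We have
$$2\{z-\log(1+z)\}=2\int_0^z\frac{u}{1+u}\,du\ge\frac{z^2}{\max(1,1+z)}\ge yz^2.$$
Also $\cos\vartheta=\int q'\sqrt{q/q'}\ge y$. The inequality $\vartheta\le2\tan(\vartheta/2)$ gives $2-2\cos\vartheta\ge\vartheta^2(1+\cos\vartheta)/2$. By (S.11),
$$D(q\|q')\ge\tfrac12(1+y)^2\vartheta^2\ge2y\vartheta^2.$$
Since $y\ge1-\rho/2\ge1/(1+\rho)$, (S.12) follows.

Now let $p$ be a step density, and take a path of least cost from Lemma 3(a). Let $\vartheta_i$ and $\rho_i=\max r_i$ refer to its $i$th step. By (S.4), each $r_i$ is an increasing function of $r_1$. All the $r_i$ are therefore maximal on a common cell, and $\sum_i\rho_i=B_+$. By (S.12), the Cauchy–Schwarz inequality and the triangle inequality,
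$$D_k(1\|p)\ge\sum_i\frac{2\vartheta_i^2}{1+\rho_i}\ge\frac{2(\sum_i\vartheta_i)^2}{k+B_+}\ge\frac{2\theta^2}{k+B_+}.$$

For $p\in\mathcal P$, averaging over the cells of any finite partition gives
$$D_k(1\|p)\ge D_k(1\|\bar p). \tag{S.13}$$
Refining the partition proves the lower bound.

*Upper bound.* Put $v=(\sqrt p-\cos\theta)/\sin\theta$, so that $\int v=0$ and $\int v^2=1$. For $0\le t\le\theta$, let
$$h_t=\cos t+v\sin t=\frac{\sin(\theta-t)+\sqrt p\,\sin t}{\sin\theta}>0.$$
The densities $q_i=h_{i\theta/k}^2$ form a path from $1$ to $p$ in which every step has angle $\theta/k$.

For $s<t$, the ratio $h_s/h_t$ is a decreasing function of $v$. So each $\beta_i=\max\log(q_{i-1}/q_i)\ge0$ is attained where $p$ is smallest, and $\sum_i\beta_i=B_-$.

For $z\ge0$ we have $2\{z-\log(1+z)\}\le z^2$. For $-1<z<0$, comparison of the power series in $-z$ gives
$$2\{z-\log(1+z)\}\le z^2\{1-2\log(1+z)\}.$$
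Thus (S.11) yields $D(q_{i-1}\|q_i)\le(2+\beta_i)\theta^2/k^2$. Summing over $i$ completes the proof. ∎

*Proof of Theorem 3.* Since $C>0$, the GF is nontrivial, and $K<\infty$ by Theorem 1. Applying (S.6) to a shortest chain gives
$$C\ge D_K(1\|p). \tag{S.14}$$
The lower bound in Lemma 4 now gives the left side of (4.2).

The right side is immediate if $f\equiv1$. Otherwise, let $k=\lceil2\theta^2/C+B_-/2\rceil$. Since $B_->0$,
$$\frac{k^2}{k+B_-/2}>k-\frac{B_-}2\ge\frac{2\theta^2}{C}.$$
Lemma 4 and (4.1) give $T_{k+1}\le D_k(1\|p)<C$. By Theorem 2, $K\le k+1$, which is less than the right side of (4.2). ∎

### V. Proofs of Corollaries 2 and 3

*Proof of Corollary 2.* Suppose that link $g_i$ has $m_i$ branches. Then $G_i=g_i\circ\dots\circ g_1$ has $m_1\cdots m_i$ branches. The function $q_i=|G_i'|/(m_1\cdots m_i)$ lies in $\mathcal B$, and $G_i$ carries it to the uniform density. Moreover,
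$$\log|g_i'|\circ G_{i-1}=r_i+\log m_i.$$
So link $i$ is orthogonal exactly when $e_i=0$, and $q_k=p$.

Conversely, a path in $\mathcal P$ from $1$ to $p$ with all $e_i=0$ yields a chain. Take invertible $G_1,\dots,G_{k-1}$ as in Lemma 1, and use $g\circ G_{k-1}^{-1}$ as the last link.

The necessity arguments of Sections III and IV apply to paths in $\mathcal B$, and the sufficiency arguments produce paths in $\mathcal P$. They use $C$ only as the number $-\int f\log p$, which here equals $\widetilde C$. Finally, if a chain exists, then (S.6) expresses $\widetilde C$ as a sum of divergences. These are not all zero, because $p\not\equiv1$. ∎

*Proof of Corollary 3.* There is nothing to prove if $K=\infty$. Otherwise $C>0$.

Let $\hat p$ be the step density with value $\Delta y_j/\Delta x_j$ on the $j$th sample interval. It is the cell average of $p=g'$. Its angle from the uniform density is $\hat\theta$, and $\log\max\hat p=\hat B$. By (S.14), (S.13) and Lemma 4,
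$$C\ge D_K(1\|\hat p)\ge\frac{2\hat\theta^2}{K+\hat B}.$$
On the event $C\le\hat U$, this implies $K\ge\hat K$. ∎
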